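# A Sharp Factor of Two for Stochastic Matching in Hypergraphs of Small Codegree

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic hypergraph matching, the edges of a $k$-uniform hypergraph are present independently with known probabilities, and a probed edge that is present must join the matching. Published approximation ratios grow linearly with $k$. Let $\delta$ bound the expected number of present edges through any pair of vertices, and let $\theta=k\sqrt\delta$. Without patience constraints, we give a $\big(2+O(\theta\sqrt{\ln(2+\theta)})\big)$-approximation to the optimal adaptive policy. The ratio is thus $2+o(1)$ at every rank when $\delta=o(1/k^2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both terms are essentially optimal: ratio $2-\varepsilon$ is impossible for large constant $k$, however small $\delta$ is, and a loss of $\Omega(\theta/\ln^4\theta)$ is unavoidable for large $\theta$ and $\delta\le1$. The ratio $2+o(1)$ extends to patience constraints if, in addition, each patience is at least $1/\delta$ times the number of edges through any pair containing its vertex.

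**Keywords** Stochastic optimization · Hypergraph matching · Convex programming · Hardness of approximation

## 1 Introduction

Many allocation problems require a commitment before the relevant data are known. A proposed exchange or team may turn out to be infeasible, and often the only way to find out is to attempt it. Stochastic matching, introduced by Chen et al. [7], is a basic model of this situation. Its hypergraph version allows groups of $k$ participants.

A solution is a *policy*, which chooses each attempt in the light of earlier outcomes. Let OPT be the largest expected value of any policy, regardless of running time. A $\rho$-approximation algorithm is a randomized polynomial-time policy with expected value at least $\mathrm{OPT}/\rho$.

Baveja et al. [3] obtained the ratio $k+\epsilon+o(1)$ for hypergraphs, nearly the best that their linear program allows. They closed by calling for optimal approximation thresholds in stochastic optimization, starting with stochastic matching. We prove such a threshold for hypergraphs in which no pair of vertices carries much probability. On these instances the linear program still has a gap nearly linear in $k$. Nevertheless, as the probability per pair vanishes, the best ratio achievable across all ranks is exactly 2, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

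## 2 Related Work and Main Contributions

The input is a $k$-uniform hypergraph $(V,E)$ with $k\ge2$, weights $w_e\ge0$ and probabilities $p_e\in(0,1]$. Each edge $e$ is present independently with probability $p_e$. An edge is *safe* if it has not been probed and is disjoint from all matched edges. A policy probes safe edges one at a time, and a probed edge is matched exactly when it is present. The objective is the expected weight of the matching. As in the hypergraph results of [2, 3], there are no patience constraints unless we say otherwise.

Bansal et al. [2] gave a $(k+1)$-approximation, which was improved in [3]. Random-order contention resolution gives $k/(1-e^{-k})$, and this can be improved slightly [5, 15]; see also [16]. These algorithms round the standard LP, whose gap can be $k-1+1/k$ [9]. When all $p_e=1$, the problem is $k$-set packing, whose threshold is $(1/4+o(1))k$ by Hajiaghayi and Mittal [12]. A ratio independent of $k$ therefore needs an assumption. For graphs, contention resolution with vanishing probabilities was studied by Ma, MacRury and Nuti [14].

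We say that an instance has *codegree at most $\delta$* if

$$\sum_{e\supseteq\{u,v\}}p_e\le\delta\qquad\text{for all distinct }u,v\in V,$$

and we always write $\theta=k\sqrt\delta$. If any two edges share at most one vertex, we can take $\delta=\max_e p_e$. Degrees and weights are unrestricted.

Small codegree does not rescue the standard LP. Give each $k$-subset of $n$ vertices the probability $1/\binom{n-1}{k-1}$. The codegree is $(k-1)/(n-1)$ and the LP value is $n/k$. Once a fraction $(\ln k)/k$ of the vertices is covered, the safe edges have total probability at most $n/k^2$. So $\mathrm{OPT}\le(1+\ln k)n/k^2+1$, and the gap is $\Omega(k/\ln k)$ as $n\to\infty$. We know of no earlier guarantee independent of $k$ for instances of small codegree.

**Theorem 1** *Weighted stochastic matching in $k$-uniform hypergraphs of codegree at most $\delta$ has a $\big(2+O(\theta\sqrt{\ln(2+\theta)})\big)$-approximation algorithm. The implied constant is absolute, and $k$ may be part of the input.*

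In the version with *patience*, at most $t_v$ edges containing $v$ may be probed.

**Theorem 2** *Suppose that the codegree is at most $\delta$, that $\theta\le10^{-3}$, and that for all distinct $u,v$ at most $\delta t_v$ edges contain both $u$ and $v$. Then there is a $(2+O(\theta^{2/3}))$-approximation algorithm that respects all patience constraints.*

**Theorem 3** *For every $\varepsilon>0$ there is a $k_0$ such that, for all fixed $k\ge k_0$ and $\delta>0$, it is NP-hard to approximate OPT within $2-\varepsilon$ on $k$-uniform instances of codegree at most $\delta$. This holds with unit weights and equal probabilities.*

The value of a policy can be estimated by simulation. Theorem 3 therefore rules out ratios bounded below 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 4** *There are constants $c,\theta_1>0$ such that, for all fixed $k$ and $\delta\in(0,1]$ with $\theta\ge\theta_1$, there is no $(c\theta/\ln^4\theta)$-approximation algorithm for $k$-uniform instances of codegree at most $\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

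The main idea is a convex relaxation that accounts for failed probes. Before $e$ is matched, every probe of an intersecting edge must fail. If a policy matches $e$ with probability $x_e$, these probes have total probability at most $\ln(p_e/x_e)$ on average. All $k$ vertices of $e$ share this one budget. In contrast, the subset constraints of Gamlath, Kale and Svensson [10] treat each vertex separately.

Several tools are borrowed. We order the edges from last to first, as in smallest-last ordering [18] and concurrent open shop scheduling [17]. The rounding adapts the martingale algorithm that Blikstad, Svensson, Vintan and Wajc [4] designed for online edge coloring of graphs. The sliding window in the proof of Theorem 3 is modeled on spatial coupling in coding theory [13].

**Notation** We write $\partial(v)$ for the set of edges containing $v$, and $f\sim e$ if $f$ and $e$ are distinct and intersect. Also, $z_+=\max(z,0)$.

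## 3 Preliminaries

Let $h(z)=-\ln(1-z)$. This function is convex and increasing, with $h(0)=0$, so $h(cz)\le c\,h(z)$ for $c\in[0,1]$. Moreover, $z\le h(z)\le z/(1-z)$.

The codegree bound gives $p_e\le\delta$. Summing it over pairs of vertices gives, for every edge $e$ and every vertex $v\notin e$,

$$\sum_{f\in E}p_f\binom{|e\cap f|}{2}\le\frac{\theta^2}{2},\qquad\sum_{g\in\partial(v),\ g\sim e}p_g\le k\delta.\tag{1}$$

If $\delta>1/2$, then $k<\sqrt2\,\theta$ and Theorem 1 follows from the $(k+1)$-approximation of [2]. Sections 4 and 5 therefore assume $\delta\le1/2$.

We use two hardness results. A *Label Cover* instance is a bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. The *value* is the largest fraction of edges satisfied by a labeling.

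**Fact 1** [1, 8, 19] *For every $\eta>0$, it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $\eta$. The graph may be taken simple and biregular, with degrees $d_A,d_B$ and alphabet sizes depending only on $\eta$.*

**Fact 2** [6] *There is a $c'>0$ such that, for every sufficiently large constant $\Delta$, maximum independent set in graphs of maximum degree $\Delta$ has no polynomial-time $(c'\Delta/\ln^4\Delta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 4 Stochastic Hypergraph Matching

### 4.1 A Convex Relaxation

For $x\in\mathbb R_{\ge0}^E$ and $S\subseteq E$, define

$$x_v(S)=\sum_{e\in S\cap\partial(v)}x_e,\qquad H_e=\ln\frac{p_e}{x_e},\qquad\psi(H)=H+\theta\sqrt{2H}+2\theta.$$

We take $x_e\psi(H_e)=0$ when $x_e=0$. The relaxation maximizes $\sum_e w_ex_e$ subject to

$$0\le x_e\le p_e\quad\forall e\in E,\qquad x_v(E)\le1\quad\forall v\in V,\tag{2}$$

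$$\sum_{v\in V}x_v(S)\,h\!\left(\frac{x_v(S)}2\right)\le\sum_{e\in S}x_e\,\psi(H_e)\qquad\forall S\subseteq E.\tag{3}$$

**Lemma 1** *For every policy, the probabilities $x_e=\Pr[e\text{ is matched}]$ satisfy (2) and (3).*

*Proof* Constraint (2) is immediate. Put $\lambda_f=h(p_f)\le2p_f$.

Fix an edge $e$ with $x_e>0$. If $e$ is probed, let $L_e$ be the sum of $\lambda_f$ over the edges $f\sim e$ probed before it. The product of $\mathbf 1[f\text{ absent}]/(1-p_f)$ over the edges $f\sim e$ probed so far is a nonnegative martingale of mean 1. It equals $\exp(L_e)$ when $e$ is probed, because $e$ is then safe. By optional stopping, $\mathbb E[\mathbf 1[e\text{ probed}]\exp(L_e)]\le1$. The probe succeeds with probability $p_e$, independently of the past, so $\mathbb E[\exp(L_e)\mid e\text{ matched}]\le p_e/x_e$. Jensen's inequality gives

$$\mathbb E[L_e\mid e\text{ matched}]\le H_e.\tag{4}$$

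Next fix a vertex $v$, and let $\alpha_v$ be the sum of $\lambda_f$ over all probed edges $f\in\partial(v)$. For $t\ge0$, halt the policy just before a probe that would take this sum above $t$. The analogous martingale over $\partial(v)$ is then at most $\exp(t)$, and it vanishes if $v$ has been matched. Since its mean is 1,

$$\Pr[v\text{ is matched and }\alpha_v\le t]\le1-\exp(-t).$$

Writing $m=x_v(S)$ and using the convexity of $h$, we get

$$\mathbb E\big[\alpha_v\mathbf 1[v\text{ is matched by an edge of }S]\big]\ge\int_0^\infty\big(m-1+\exp(-t)\big)_+dt=\int_0^mh(z)\,dz\ge m\,h(m/2).\tag{5}$$

Finally, suppose that $e$ is matched. No edge meeting $e$ is probed afterwards. With $f$ ranging over the edges counted in $L_e$,

$$\sum_{v\in e}\alpha_v=k\lambda_e+L_e+\sum_f\lambda_f(|e\cap f|-1).$$

The first term is at most $2k\delta\le2\theta$. Since $(j-1)^2\le2\binom j2$ for $j\ge1$, (1) gives $\sum_f\lambda_f(|e\cap f|-1)^2\le2\theta^2$. By Cauchy–Schwarz, the last term is at most $\theta\sqrt{2L_e}$. Hence $\sum_{v\in e}\alpha_v\le\psi(L_e)$.

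Summing (5) over $v$ now bounds the left side of (3) by $\sum_{e\in S}x_e\,\mathbb E[\psi(L_e)\mid e\text{ matched}]$. As $\psi$ is concave and increasing, (4) completes the proof. □

The next lemma is an application of the ellipsoid method, given in Appendix A.

**Lemma 2** *A feasible point with at least $1-\eta$ times the optimal value of the relaxation can be found in time polynomial in the input length and $\ln(1/\eta)$.*

Fix such a point $x$, and delete the edges with $x_e=0$. For an order $\prec$ on the edges, let $\ell_v(e)=\sum_{f\in\partial(v),\,f\prec e}x_f$.

**Lemma 3** *In polynomial time we can find an order in which every edge $e$ satisfies*

$$\sum_{v\in e}h\big(\ell_v(e)/2\big)\le\psi(H_e)+\tfrac1{10}.\tag{6}$$

*Proof* Constraint (3) can be written as

$$\sum_{e\in S}x_e\Big(\sum_{v\in e}h\big(x_v(S)/2\big)-\psi(H_e)\Big)\le0.$$

So every nonempty $S$ contains an edge for which the expression in parentheses is nonpositive. By numerical evaluation we find one for which it is at most $1/10$. Starting with $S=E$, place this edge last among $S$, remove it, and repeat. □

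### 4.2 The Algorithm

The algorithm takes an order $\prec$ and target probabilities $\xi_e>0$. Let $m_v(e)=\sum_{f\in\partial(v),\,f\prec e}\xi_f$. We call $(\xi,\prec)$ *$\varepsilon$-good* if every edge $e$ satisfies

$$m_v(e)\le\tfrac12\quad\forall v\in e,\qquad(1+\varepsilon)\sum_{v\in e}h(m_v(e))+\tfrac12\le\ln\frac{p_e}{\xi_e}.\tag{7}$$

> **Algorithm 1: Probing with compensation**
>
> Set $X_g=\xi_g$ for every edge $g$. For each edge $f$ in the order $\prec$:
>
> 1. Let $q_f$ be the current value of $X_f$. Probe $f$ with probability $q_f/p_f$.
> 2. Multiply $X_g$ by $\rho_f=\mathbf 1[f\text{ is not matched}]/(1-q_f)$ for every later edge $g\sim f$.
> 3. *Discard* every later edge $g$ with $X_g>p_g$, by setting $X_g=0$.

An unprocessed edge $g$ is *live* while $X_g>0$. Live edges are safe, and $q_f\le p_f$ always holds, so this is a valid policy. Given the past, $f$ is matched with probability $q_f$, and so $\rho_f$ has conditional mean 1.

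### 4.3 Analysis of Algorithm 1

In this subsection, assume that $\theta\le10^{-3}$, that $\theta\le\varepsilon\le1/2$, and that $(\xi,\prec)$ is $\varepsilon$-good. Lemmas 4–6 hold, with the same proofs, if further edges are discarded by any rule that depends only on the past.

Fix an edge $e$, and consider the run up to its turn. The variable $Z=\prod_{f\prec e,\,f\sim e}\rho_f$ is nonnegative with mean 1. Let $\Pr_e$ be the probability measure with density $Z$. Under $\Pr_e$, each step $f\sim e$ is conditioned, given the past, on not matching $f$. All other steps keep their conditional laws.

**Lemma 4** $\Pr[e\text{ is matched}]=\xi_e\Pr_e[e\text{ is not discarded}]$.

*Proof* Take expectations in $q_e=\xi_eZ\,\mathbf 1[e\text{ is not discarded}]$. □

We now work under $\Pr_e$ and write $m_v=m_v(e)$. The earlier edges meeting $e$ are partitioned into the sets

$$N_v=\{g\prec e:g\cap e=\{v\}\}\quad(v\in e),\qquad N_*=\{g\prec e:|g\cap e|\ge2\}.$$

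Let $R_v=\prod_{f\in N_v}(1-q_f)$, and let $R_v(g)$ be the same product restricted to $f\prec g$.

For $g\in N_v$, define a process $Y_g$ that starts at $\xi_g$. At step $f$, multiply it by $\rho_f$ if $f\prec g$, $f\sim g$, $f\cap e=\emptyset$, and $g$ is live just before the step. Otherwise leave it unchanged. This process is a martingale under $\Pr_e$. The factors of $X_g$ that it omits are at least 1, so $Y_g\le X_g\le p_g$ while $g$ is live. Each step at most doubles it, so $Y_g\le2p_g$ throughout. We also write $Y_g$ for its final value.

**Lemma 5** *Let $v\in e$.*

*(i) Every $g\in N_v$ satisfies $q_gR_v(g)\le Y_g/(1-\theta^2)$.*

*(ii) Suppose that $c_g\ge0$ and $\sum_{g\in N_v,\,g\sim f}c_gp_g\le\kappa$ for every edge $f$ disjoint from $e$. Then*

$$\operatorname{Var}_e\Big(\sum_{g\in N_v}c_gY_g\Big)\le2\kappa\sum_{g\in N_v}c_g\xi_g.$$

*Proof* (i) We may assume that $g$ is live at its turn. Then $Y_g=q_g\prod_f(1-q_f)$, where $f\prec g$ ranges over the edges meeting both $g$ and $e$. The edges in $N_v$ contribute $R_v(g)$. Every other such $f$ contains a vertex of $e\setminus\{v\}$ and a vertex of $g$, and these two vertices are distinct. These edges have total probability at most $k^2\delta=\theta^2$, so they contribute a factor of at least $1-\theta^2$.

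(ii) At step $f$, only the processes $Y_g$ with $g\sim f$ can change, and only if $f\cap e=\emptyset$. By Cauchy–Schwarz, their increments satisfy

$$\Big(\sum_gc_g\,\Delta Y_g\Big)^2\le\kappa\sum_g\frac{c_g}{p_g}(\Delta Y_g)^2.$$

Take expectations and sum over the steps. Martingale increments are orthogonal, so the variance in question is at most $\kappa\sum_gc_g\operatorname{Var}_e(Y_g)/p_g$. Finally, $\operatorname{Var}_e(Y_g)\le\mathbb E_e[Y_g^2]\le2p_g\xi_g$. □

Let $W_v=\sum_{g\in N_v}Y_g$. We have the telescoping identity $1-R_v=\sum_{g\in N_v}q_gR_v(g)$. By (1), part (ii) applies with $c_g=1$ and $\kappa=k\delta$. Therefore

$$1-R_v\le\frac{W_v}{1-\theta^2},\qquad\mathbb E_e[W_v]\le m_v,\qquad\operatorname{Var}_e(W_v)\le2k\delta\,m_v.\tag{8}$$

**Lemma 6** *With $\Pr_e$-probability at least $1-164\theta^2/\varepsilon$, the value $X_e$ never exceeds $0.9\,p_e$.*

*Proof* Put $D_v=(W_v-m_v)_+$, $D=\sum_{v\in e}D_v$ and $G=\sum_{v\in e}h(m_v)$. By (8), $\mathbb E_e[D_v^2]\le2k\delta m_v$. Since $\sum_vm_v\le\min(k/2,G)$, it follows that

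$$\Pr\nolimits_e\big[\max_vD_v>\tfrac18\big]\le64\theta^2,\qquad\mathbb E_e[D^2]\le k\sum_v\mathbb E_e[D_v^2]\le2\theta^2G.$$

As $(\varepsilon G/2+1/4)^2\ge\varepsilon G/2$, the second bound gives

$$\Pr\nolimits_e\big[5D>\tfrac{\varepsilon G}2+\tfrac14\big]\le\frac{100\theta^2}\varepsilon.$$

Suppose that neither of these two events occurs. Then $(m_v+D_v)/(1-\theta^2)\le3/4$. Since $h'\le4$ on $[0,3/4]$, (8) yields

$$-\ln R_v\le h\Big(\frac{m_v+D_v}{1-\theta^2}\Big)\le h(m_v)+5\theta^2m_v+5D_v.$$

Also $\sum_{f\in N_*}h(q_f)\le\theta^2$ by (1). Using $5\theta^2\le\varepsilon/2$ and then (7),

$$\ln Z\le\theta^2+(1+5\theta^2)G+5D\le(1+\varepsilon)G+\tfrac14+\theta^2\le\ln\frac{p_e}{\xi_e}-\frac15.$$

Under $\Pr_e$ we have $X_e\le\xi_eZ$ at all times, and $\exp(-1/5)<0.9$. □

Lemmas 4 and 6 show that Algorithm 1 satisfies

$$\Pr[e\text{ is matched}]\ge(1-164\theta^2/\varepsilon)\,\xi_e.\tag{9}$$

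*Proof of Theorem 1* Take $x$ from Lemma 2 with $\eta=\min(\theta,1/2)$, and the order from Lemma 3. By Lemma 1, $\sum_ew_ex_e\ge(1-\eta)\mathrm{OPT}$. There are two cases.

**Case 1: $\theta\le10^{-3}$.** For $\varepsilon\in[\theta,1/2]$, set

$$\xi_e=\frac{x_e}{2(1+\varepsilon)^2}.\tag{10}$$

Then $m_v(e)\le1/2$. Since $\psi(H)\le(1+\theta)H+3\theta$, (6) gives

$$(1+\varepsilon)\sum_{v\in e}h(m_v(e))+\frac12\le\frac{\psi(H_e)+1/10}{1+\varepsilon}+\frac12\le H_e+0.603\le\ln\frac{p_e}{\xi_e},$$

where the last step uses $\ln2>0.603$. So $(\xi,\prec)$ is $\varepsilon$-good. Taking $\varepsilon=\theta$ in (9) gives the ratio $2+O(\theta)$.

**Case 2: $\theta>10^{-3}$.** Let $\beta=(10^{-3}/\theta)^2$ and $H_0=1+2\ln(1/\beta)$. We run one of two policies, chosen by a fair coin.

The first policy uses only the edges with $H_e\le H_0$. By (6) and $h(z)\ge z$, these satisfy $\sum_{v\in e}\ell_v(e)\le3\psi(H_0)$. Let $c_1=1/(6\psi(H_0))$. Scan these edges in order, and probe each safe edge $e$ with probability $c_1x_e/p_e$. By a union bound, $e$ is safe at its turn with probability at least $1/2$. It is thus matched with probability at least $c_1x_e/2$.

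The second policy uses only the edges with $H_e>H_0$, and carries out each intended probe with probability $\beta$. This simulates the instance with probabilities $\beta p_e$, whose parameter is $k\sqrt{\beta\delta}=10^{-3}$. Set $\xi_e=c_2x_e$ with $c_2=1/(12(1+2\theta))$. As $H_e\ge1$, we have $\psi(H_e)+1/10\le(2+4\theta)H_e$. By (6),

$$\frac32\sum_{v\in e}h(m_v(e))+\frac12\le3c_2(2+4\theta)H_e+\frac12=\frac{H_e+1}2\le\ln\frac{\beta p_e}{\xi_e}.$$

The pair is therefore $\tfrac12$-good for the simulated instance. By (9), Algorithm 1 matches $e$ with probability at least $c_2x_e/2$.

Both $1/c_1$ and $1/c_2$ are $O(\theta\sqrt{\ln(2+\theta)})$, as required. Appendix A.2 treats numerical precision. □

## 5 Stochastic Hypergraph Matching with Patience

*Proof of Theorem 2* A policy probes $e$ with probability $x_e/p_e$, so we may add the constraints

$$\sum_{e\in\partial(v)}x_e/p_e\le t_v\qquad\forall v\in V\tag{11}$$

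to the relaxation. Solve it with $\eta=\theta$, and use the targets (10) with $\varepsilon=\theta^{2/3}$. Run Algorithm 1 with one extra rule: after $t_v$ probes at $v$, discard all remaining edges containing $v$.

Fix $e$ and $v\in e$, and work under $\Pr_e$. We bound the probability that $v$ exhausts its patience before the turn of $e$.

Let $W'_v=\sum_{g\in N_v}Y_g/p_g$. The hypothesis of the theorem lets us apply Lemma 5(ii) with $c_g=1/p_g$ and $\kappa=k\delta t_v$. By (8), (10) and (11), both $W_v$ and $W'_v/t_v$ have mean at most $(1-\varepsilon)/2$ and variance at most $k\delta$. By Chebyshev's inequality, both are at most $1/2-\varepsilon/4$, except with probability $32k\delta/\varepsilon^2$.

Given the past, an edge $g\in N_v$ is probed with probability

$$r_g=\frac{q_g/p_g-q_g}{1-q_g}\le\frac{q_g}{p_g}.$$

Outside the exceptional event, Lemma 5(i), (8) and $\theta^2\le\varepsilon/4$ give

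$$\sum_{g\in N_v}r_g\le\frac{W'_v}{(1-\theta^2)R_v}\le\frac{W'_v}{1-\theta^2-W_v}\le\Big(1-\frac\varepsilon2\Big)t_v.$$

Consider the martingale $\sum_{g\in N_v}(\mathbf 1[g\text{ probed}]-r_g)$, stopped just before $\sum r_g$ would exceed $t_v$. Its variance is at most $t_v$. The hypothesis implies $t_v\ge1/\delta$, so its final value exceeds $\varepsilon t_v/4$ with probability at most $16\delta/\varepsilon^2$.

At most $k\delta t_v<\varepsilon t_v/4$ edges of $N_*$ contain $v$. Hence $v$ is probed fewer than $t_v$ times before the turn of $e$, except with probability $48k\delta/\varepsilon^2$. A union bound over $v\in e$, with Lemmas 4 and 6, gives

$$\Pr[e\text{ is matched}]\ge\Big(1-\frac{164\theta^2}\varepsilon-\frac{48\theta^2}{\varepsilon^2}\Big)\xi_e=\big(1-O(\theta^{2/3})\big)\frac{x_e}2.\qquad\square$$

## 6 Hardness of Approximation

We reduce from Label Cover to a hypergraph whose vertices are grouped into large classes. A satisfying labeling lets a policy sweep through the classes with a sliding window. The classes inside the window are, on average, only half as full as they will eventually become. Without a good labeling, every large matching fills the classes almost evenly. The safe edges then run out at half the size.

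The notation of this section is independent of Sects. 4 and 5.

### 6.1 The Construction

Fix an even integer $J\ge16$, and put $L=J^2$. Choose an integer $r$ and a real $\eta>0$ with

$$\sqrt{\frac{\ln(2J)}{2r}}+\frac12\sqrt{2JL\eta}\le\frac1J.\tag{12}$$

Take an instance from Fact 1, and define

$$C=(|\Sigma_A|L)^r,\qquad K=r\,d_A\,J\,L^{|\Sigma_B|},\qquad\Lambda=\frac K{2J}\Big(1+\frac3J\Big).$$

Adding unused labels to $\Sigma_B$ does not change the value, so we may assume $8C\le\exp(K/J^2)$. Fix an integer $\Gamma\in[\exp(\Lambda),2\exp(\Lambda)]$. All these constants depend only on $J$.

Given $\delta\in(0,1]$, let $n=\max(4J,\lceil4C\Gamma|A|^r/\delta\rceil)$ and $T=|A|^rLn$. There are two kinds of vertex classes.

- Each tuple in $A^r$ has a *private* class of $P=2Ln$ vertices.
- For each $i\in[r]$, $b\in B$, function $\varphi:\Sigma_B\to\mathbb Z_L$ and $z\in\mathbb Z_L$, there is an *ordinary* class $(i,b,\varphi,z)$ of $N=J^2d_B|A|^{r-1}n$ vertices.

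Let $Q=r|B|L^{|\Sigma_B|+1}$ be the number of ordinary classes. Since $|A|d_A=|B|d_B$,

$$\frac{TK}{QN}=\frac1J.\tag{13}$$

A *type* is a sequence $(a_i,\sigma_i,s_i)_{i\in[r]}$ with entries in $A\times\Sigma_A\times\mathbb Z_L$. It uses the private class of $(a_1,\dots,a_r)$ and the $K$ ordinary classes

$$\big(i,\ b,\ \varphi,\ s_i+\varphi(\pi_{a_ib}(\sigma_i))+j\big),$$

where $i\in[r]$, $b$ is adjacent to $a_i$, $\varphi$ is arbitrary, and $0\le j<J$. If several types use exactly the same classes, we identify them and fix one representative.

The edges of a type are all sets consisting of one vertex from each of its classes. Every edge has weight 1 and probability $p=4n\Gamma/(PN^K)$, so each type has total probability $4n\Gamma$.

The hypergraph is $(K+1)$-uniform and has polynomial size. There are at most $C|A|^r$ types, and a pair of vertices lies in at most a fraction $1/n^2$ of the edges of any type. The codegree is therefore at most $4C\Gamma|A|^r/n\le\delta$. In particular, $p\le1$.

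### 6.2 Analysis of the Construction

**Lemma 7** *If the Label Cover instance has value 1, then $\mathrm{OPT}\ge(1-2/J)T$.*

*Proof* Let $\sigma$ be a satisfying labeling. Give the class $(i,b,\varphi,z)$ the *level* $z-\varphi(\sigma(b))$, viewed in $\{0,\dots,L-1\}$.

The policy runs in phases $s=0,\dots,L-J$. In phase $s$ it takes each tuple in $A^r$ in turn. It probes safe edges of the type $(a_i,\sigma(a_i),s)_{i\in[r]}$ until $n$ are matched or none remains. No type is used twice. This type has $K/J$ ordinary classes at each of the levels $s,\dots,s+J-1$.

A phase covers at most $d_B|A|^{r-1}n=N/J^2$ vertices of an ordinary class. By the end of phase $s$, a class of level $s+j$ has been used in at most $J-j$ phases. Its covered fraction $y$ is thus at most $(J-j)/J^2\le1/J$. Summing over the ordinary classes of the current type,

$$\sum h(y)\le\frac J{J-1}\cdot\frac KJ\sum_{j=0}^{J-1}\frac{J-j}{J^2}=\frac K{2J}\cdot\frac{J+1}{J-1}\le\Lambda.$$

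Its private class is at most half covered. So at least $n_1=\lceil\frac12PN^K\exp(-\Lambda)\rceil$ edges of the type avoid the matching throughout its turn. The policy can therefore continue until it has $n$ successes or has made $n_1$ probes of this type.

Since $pn_1\ge2n$, the Chernoff bound gives $n$ successes with probability at least $1-\exp(-n/4)\ge1-1/J$. The expected size is at least $(1-1/J)(L-J+1)|A|^rn\ge(1-2/J)T$. □

For a nonempty matching $M$, let $\nu_M$ be the law of a uniformly random ordinary class of a uniformly random edge of $M$.

**Lemma 8** *Suppose that the Label Cover instance has value at most $\eta$. For every matching $M$ with $|M|\ge T/J$, the law $\nu_M$ is within total variation distance $1/J$ of uniform.*

*Proof* Let $(a_i,\sigma_i,s_i)_{i\in[r]}$ be the type of a random edge of $M$. Because of its private class, a tuple occurs in at most $P=2T/|A|^r$ edges of $M$. So $(a_1,\dots,a_r)$ has density at most $2J$ with respect to the uniform law, and so does each $a_i$.

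The relative entropy of the tuple from uniform is at most $\ln(2J)$. By subadditivity of entropy, the relative entropies of the $a_i$ sum to at most $\ln(2J)$. By Pinsker's inequality, their distances from uniform average at most $\sqrt{\ln(2J)/(2r)}$.

To sample from $\nu_M$, choose $i$, a neighbor $b$ of $a_i$, $\varphi$ and $j$ uniformly. Then put $\tau=\pi_{a_ib}(\sigma_i)$ and $z=s_i+\varphi(\tau)+j$. By biregularity, the law of $(i,b,\varphi)$ is within $\sqrt{\ln(2J)/(2r)}$ of uniform.

Let $\gamma_{i,b}$ be the probability that two independent samples of $\tau$, conditioned on $(i,b)$, agree. For $\tau\ne\tau'$, the difference $\varphi(\tau)-\varphi(\tau')$ is uniform in $\mathbb Z_L$. Computing the collision probability of $z$ for a common random $\varphi$ therefore gives

$$\mathbb E_\varphi\sum_z\Big(\nu_M(z\mid i,b,\varphi)-\frac1L\Big)^2\le\gamma_{i,b}.$$

By Cauchy–Schwarz, the conditional law of $z$ has expected distance at most $\frac12\sqrt{L\,\mathbb E[\gamma_{i,b}]}$ from uniform.

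By (12), it remains to show $\mathbb E[\gamma_{i,b}]\le2J\eta$. Fix $i$. Independently label each $a\in A$ from the law of $\sigma_i$ given $a_i=a$, and each $b\in B$ from the law of $\tau$ given $(i,b)$. Vertices of probability zero get arbitrary labels. This labeling satisfies an independent sample of $(a_i,b)$ with probability $\mathbb E[\gamma_{i,b}\mid i]$. The law of $(a_i,b)$ has density at most $2J$ with respect to a uniform Label Cover edge, so this probability is at most $2J\eta$. □

**Lemma 9** *If the Label Cover instance has value at most $\eta$, then $\mathrm{OPT}\le(1/2+6/J)T$.*

*Proof* Consider any policy, and condition on a history in which its matching $M_1$ has just reached size $(1/2+4/J)T$. It suffices to bound the expected number of further matches by $2T/J$.

Let $y_c$ be the fraction of the ordinary class $c$ covered by $M_1$. By (13), $y_c=\bar y\,Q\,\nu_{M_1}(c)$, where $\bar y=(1/2+4/J)/J$. Call a type *light* if the average of $y_c$ over its ordinary classes is below $(1-2/J)\bar y$, and *heavy* otherwise.

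Let $M_2$ be any matching with at least $T/J$ edges. Applying Lemma 8 first to $M_2$ and then to $M_1$ gives

$$\sum_c\nu_{M_2}(c)\frac{y_c}{\bar y}\ge\sum_c\nu_{M_2}(c)\min\big(1,Q\nu_{M_1}(c)\big)\ge\sum_c\min\Big(\frac1Q,\nu_{M_1}(c)\Big)-\frac1J\ge1-\frac2J.$$

So $M_2$ cannot consist only of edges of light types. The policy thus adds fewer than $T/J$ such edges.

For a heavy type, the fraction of its edges avoiding $M_1$ is at most $\exp(-K(1-2/J)\bar y)$. Since $J\ge16$,

$$K\Big(1-\frac2J\Big)\bar y\ge\frac K{2J}\Big(1+\frac5J\Big)=\Lambda+\frac K{J^2}.$$

The safe edges of heavy types therefore have total probability at most

$$C|A|^r\cdot4n\Gamma\exp(-\Lambda-K/J^2)\le|A|^rn\le T/J.$$

This bounds the expected number of them that are matched later. □

*Proof of Theorem 3* Choose $J$ with $(1-2/J)/(1/2+6/J)>2-\varepsilon$, and let $k_0=K+1$. Lemmas 7 and 9 prove the theorem for $k=k_0$. For larger $k$, give each edge $k-k_0$ new vertices of its own. This preserves OPT and the codegree bound. □

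### 6.3 Hardness for Large $\theta$

*Proof of Theorem 4* Choose a prime $q\in[2/\sqrt\delta,4/\sqrt\delta]$, and let $\Delta=\lfloor k/(q+1)\rfloor=\Theta(\theta)$. Let $G$ be a graph of maximum degree $\Delta$. Give each edge of $G$ its own projective plane of order $q$, shared by its two endpoints. Add unshared planes until every node has exactly $\Delta$ planes.

For each node and each choice of one line in each of its planes, form a hyperedge from the union of these lines. Pad it to size $k$ with new vertices. Give it weight 1 and probability $(q^2+q+1)^{-\Delta}$, so that the hyperedges of a node have total probability 1.

Two points of one plane have codegree at most $2/(q^2+q+1)\le\delta$. Points of different planes have codegree at most $1/q^2\le\delta$. A pair containing a padding vertex lies in at most one hyperedge, so it also meets the bound.

Two hyperedges intersect exactly when their nodes are equal or adjacent. Every matching thus gives an independent set of the same size. Conversely, probing the hyperedges of the nodes of a maximum independent set shows $\mathrm{OPT}\ge(1-1/e)\alpha(G)$. A $\rho$-approximation algorithm would therefore give an $O(\rho)$-approximation for independent set, and Fact 2 applies. □

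## 7 Conclusion

For $\delta\le1$, the approximability of stochastic hypergraph matching is determined by $k\sqrt\delta$, up to polylogarithmic factors in that quantity. As it tends to zero, the optimal ratio across all ranks is 2. Both statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Our hardness proof needs large $k$, so it does not settle the questions of [3] about graphs. The threshold for each fixed small $k$ is not determined here, even as $\delta\to0$. When $\delta$ is a constant, Theorem 1 does not improve on the known ratio of about $k$. It would also be interesting to know whether small codegree permits a constant ratio against the maximum-weight matching of the realized hypergraph.

## Appendix A: Proofs for Sect. 4

### A.1 Proof of Lemma 2

The argument applies with or without (11). Let $F$ be the feasible region, and let $s_S(x)$ be the right side of (3) minus the left side.

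The function $m\,h(m/2)=\sum_{j\ge1}m^{j+1}/(j2^j)$ is convex on $[0,1]$. The function $x\,\psi(\ln(p/x))$ has second derivative $(\psi''-\psi')/x\le0$ on $(0,p)$. Hence $s_S(x)$ is concave in $x$ and submodular in $S$, and $F$ is convex and compact.

Let $\mu=\min_ep_e/(8k|E|)$. On the cube $[0,2\mu]^E$, the linear constraints hold. There the left side of (3) is at most $\frac14\sum_{e\in S}x_e$, and the right side is at least $2\sum_{e\in S}x_e$. So the cube lies in $F$, and its center $x^\circ$ has $s_S(x^\circ)\ge\mu$ for all nonempty $S$.

Given a rational $x$ and a small $\zeta>0$, first test the linear constraints. If they hold, truncate the power series above and round each term $x_e\psi(H_e)$. This gives a rational submodular function within $\zeta$ of $s_S(x)$, which can be minimized in polynomial time [11]. If its minimum is below $-\zeta$, then $x\notin F$. Otherwise $s_S(x)\ge-2\zeta$ for all $S$, and concavity gives $(1-2\zeta/\mu)x+(2\zeta/\mu)x^\circ\in F$.

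This is a weak membership oracle. Given such an oracle and known inscribed and circumscribed balls, a linear function can be weakly optimized over a convex body in time polynomial in the input length and the number of bits of accuracy [11, Sect. 4.3]. Moving the output slightly toward $x^\circ$ makes it exactly feasible. The optimum is at least $\mu\max_ew_e$, so polynomially many bits give relative error $\eta$. □

### A.2 Precision in Algorithm 1

We store approximations to the values $X_g$. Since $q_f$ and all live values are at most $\delta$, each step increases their absolute errors by at most a constant factor. Polynomially many bits therefore keep all errors exponentially small.

Discard $g$ when its stored value exceeds $0.95\,p_g$. This removes every edge with $X_g>p_g$ and none with $X_g\le0.9\,p_g$, which is all that Lemmas 4–6 and (9) require. The errors in the probing probabilities change the law of the run by an exponentially small total variation distance. As $\mathrm{OPT}\ge\max_ew_ep_e$, this loss is absorbed in the stated error terms.
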